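\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\CVaR}{CVaR}

\begin{document}

\title{A Short Proof of a Corrected Sub-Gaussian CVaR Bound
for Probabilistic Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Particle-based safety filters need an upper confidence bound on the
Conditional Value at Risk (CVaR) of an unbounded random variable. For
i.i.d.\ sub-Gaussian samples, the main theorem of Echigo et al.\ states
such a bound: a weighted sum of order statistics plus a tail term. That
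theorem is false in part of its stated range. We give a short,
self-contained proof of a corrected theorem under the same hypotheses,
changing only the tail term. The new term is the smallest possible
among those that, like the original, depend on the sample size $n$ and
failure probability $\delta$ only through $\ln(2/\delta)/n$. It implies
the original inequality when $n\ge100\ln(2/\delta)$, and in the whole
stated range if the original tail term is multiplied by $2.05$. For
Lipschitz functions of a standard Gaussian vector, with the Lipschitz
constant as parameter, we also obtain the original inequality unchanged
in its whole range.
\end{abstract}

\section{Introduction}

A probabilistic Control Barrier Function (CBF) certifies a control input
by showing that a random barrier increment is unlikely to be positive.
A nonpositive CVaR is sufficient for this. Since the law of the
increment is rarely explicit, its CVaR has to be bounded from samples.

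Echigo, van Wijk, Mestres, Da\c{s}, Burdick and
Ames~\cite[Theorem~2]{Echigo} propose a bound for sub-Gaussian
variables. The difficult part is the mass above the largest sample. They
bound its probability by the width $\eps$ of the
Dvoretzky--Kiefer--Wolfowitz (DKW) band and then integrate a Gaussian
tail. The second step is invalid, and the theorem itself has
counterexamples (Example~\ref{ex}). It therefore cannot be proved exactly
as printed.

The repair is also a simplification. The largest of $n$ samples falls
below the $(1-p)$-quantile with probability at most $(1-p)^n$. Hence the
unseen mass has order $\eps^2$ rather than $\eps$, and Jensen's
inequality bounds its contribution sharply.

\paragraph{Related Works}
Integrating a confidence band goes back to Anderson~\cite{Anderson}.
Thomas and Learned-Miller~\cite{Thomas} used it to bound the CVaR of a
variable with a known upper bound, and the order-statistic expression
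below comes from their work. Other CVaR bounds for unbounded variables
appear in~\cite{Kolla,Prashanth}. Comparing the sample maximum with a
quantile is the classical tolerance argument of Wilks~\cite{Wilks}.

Both of our lemmas rest on earlier work, although we prove them in full.
Lemma~\ref{lem:band} is the one-sided DKW inequality with Massart's
constant~\cite{Massart}. We use Reeve's martingale~\cite{Reeve}, and
replace his saddle-point lemma by an explicit parameter and Hoeffding's
lemma~\cite{Hoeffding}. Le~Boudec~\cite{LeBoudec} has also given a
simplified proof. We have seen only part of its abstract and claim no
priority over it for any step of Lemma~\ref{lem:band}. The two-point
reduction and the computation in Lemma~\ref{lem:tail} appear in
Zhang~\cite[Lemma~6 and (10)]{Zhang}, in a study of convex order. The
constant is that of Kearns and Saul~\cite{KS}. We know of no earlier
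correction of~\cite[Theorem~2]{Echigo}.

\paragraph{Statement of Contributions}
\begin{enumerate}
\item We prove a corrected bound under all the hypotheses
of~\cite[Theorem~2]{Echigo}, using only Fubini's theorem and the
inequalities of Doob and Jensen.
\item We show that its tail term is optimal as a function of~$\eps$.
\item We find exactly the values of $\eps$ at which the printed theorem
is valid for all sub-Gaussian laws, and prove it at every $\eps<1/2$ for
Lipschitz functions of Gaussians.
\end{enumerate}

Section~\ref{sec:setup} states the printed claim and refutes it.
Section~\ref{sec:approach} proves the corrected theorem and then
compares the two. Section~\ref{sec:numerical} evaluates their constants.

\section{Problem Setup}\label{sec:setup}

The hypotheses are those of~\cite[Theorem~2]{Echigo}.\footnote{We write
$(a)_+=\max(a,0)$ and $[n]=\{1,\dots,n\}$. References to~\cite{Echigo}
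are to its April 2026 text.}

\begin{assumption}\label{ass}
The variables $X,X_1,\dots,X_n$ are i.i.d.\ and $\sigma$-sub-Gaussian for
some $\sigma>0$, that is,
$\E e^{\theta(X-\E X)}\le e^{\theta^2\sigma^2/2}$ for all $\theta\in\R$.
Moreover $\alpha\in(0,1)$, $\delta\in(0,1/2]$, and
\[
\eps:=\sqrt{\ln(2/\delta)/(2n)}<1/2 .
\]
\end{assumption}

Let $F$ be the distribution function of $X$ and
$Q(u)=\inf\{y:F(y)\ge u\}$ its quantile function. Thus $Q(u)\le y$ if
and only if $u\le F(y)$. We use the standard definition
\[
\CVaR_\alpha(X)=\frac1\alpha\int_{1-\alpha}^1Q(u)\,du .
\]
It agrees with the formula $\inf_z\{z+\E(X-z)_+/\alpha\}$ used in the
proof in~\cite{Echigo}. With $Z_1\le\dots\le Z_n$ the sorted samples, put
\[
B_n=Z_n-\frac1\alpha\sum_{i=1}^{n-1}(Z_{i+1}-Z_i)
\Big(\frac in-\eps-(1-\alpha)\Big)_+ .
\]
Let $c(\eps)=\eps/\sqrt{2\ln(1/\eps)}$. The printed claim is
\begin{equation}\label{eq:printed}
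\Prb\Big(\CVaR_\alpha(X)\le B_n+\frac{\bar\sigma\,c(\eps)}{\alpha}\Big)
\ge1-\delta .
\end{equation}
The symbol $\bar\sigma$ comes from~\cite[Lemma~3]{Echigo}, where it is
the sub-Gaussian parameter. The claim is thus the case
$\bar\sigma=\sigma$, but we treat larger $\bar\sigma$ as well.

\begin{example}[Failure of the Printed Claim]\label{ex}
Let $X=2$ with probability $1/4$ and $X=0$ otherwise. By Hoeffding's
lemma, $X$ is $1$-sub-Gaussian. Take $\bar\sigma=1$, $n=10$,
$\delta=0.05$ and any $\alpha\in[1/5,1)$. Then $\eps=0.429\ldots$ and
$c(\eps)<0.331$, while
\[
\alpha\CVaR_\alpha(X)=2\min(\alpha,1/4)\ge0.4 .
\]
With probability $(3/4)^{10}>0.056>\delta$, every sample is zero and
$B_n=0$. So~\eqref{eq:printed} fails.
\end{example}

The error lies in~\cite[Lemma~3]{Echigo}, which asserts that
$\Prb(X>z)\le\eps$ implies $\E(X-z)_+\le\sigma c(\eps)$. This is false
for every $\eps\in(0,1/2)$. If $X/2$ is Bernoulli with mean $\eps$, $z=0$
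and $\sigma=1$, then $\E(X-z)_+=2\eps>c(\eps)$. A different argument is
therefore needed even where~\eqref{eq:printed} is true.

\section{Proposed Approach}\label{sec:approach}

We realize the samples as $X_i=Q(U_i)$, with $U_1,\dots,U_n$ independent
and uniform on $(0,1)$. Then $Z_i=Q(U_{(i)})$, where
$U_{(1)}\le\dots\le U_{(n)}$ are the sorted uniforms. The whole proof of
the corrected theorem is in Sections~\ref{sec:band} and~\ref{sec:main}.
A reader who grants the one-sided DKW inequality, as~\cite{Echigo} does,
needs only the latter.

\subsection{Concentration of the Order Statistics}\label{sec:band}

\begin{lemma}[One-Sided Band]\label{lem:band}
For every $\eps>0$,
\[
\Prb\big(U_{(i)}<i/n-\eps\text{ for some }i\in[n]\big)
\le e^{-2n\eps^2}.
\]
\end{lemma}

\begin{proof}
We first find $\lambda>0$ such that
\begin{equation}\label{eq:key}
(t+\eps)\ln(1+\lambda/t)\ge\ln(1+\lambda)+2\eps^2
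\quad\text{for all }t>0 .
\end{equation}
In the variable $x=\ln(1+\lambda/t)>0$, the left side is
$\lambda\psi(x)+\eps x$, where $\psi(x)=x/(e^x-1)$ is convex and
$\psi'<0$.\footnote{Here $\psi'(x)=(e^x-1-xe^x)/(e^x-1)^2$. Also
$\psi(2u)=u\coth u-u$ has second derivative
$2(u\coth u-1)/\sinh^2u>0$.}
Choose $\lambda=-\eps/\psi'(4\eps)$. The minimum is then at $x=4\eps$ and
equals $4\eps\tau+4\eps^2$, where $\tau=\lambda/(e^{4\eps}-1)$. As in
Hoeffding's lemma, $H(x)=\ln(1+\tau(e^x-1))$ satisfies $H(0)=0$,
$H'(0)=\tau$ and $H''=H'(1-H')\le1/4$ on $[0,\infty)$. Hence
$\ln(1+\lambda)=H(4\eps)\le4\eps\tau+2\eps^2$, which
gives~\eqref{eq:key}.

For $t\in(0,1]$, let $N(t)=\#\{j:U_j\le t\}$ and
$M(t)=(1+\lambda/t)^{N(t)}$. If $t<s$, then given $N$ on $[s,1]$, the
count $N(t)$ is binomial with parameters $N(s)$ and $t/s$. The
conditional mean of $M(t)$ is therefore
$(1+\frac ts\cdot\frac\lambda t)^{N(s)}=M(s)$. So $M$ is a martingale as
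$t$ decreases, with mean $M(1)=(1+\lambda)^n$.

If $U_{(i)}<t_i:=i/n-\eps$, then $t_i>0$ and $N(t_i)\ge i=n(t_i+\eps)$.
By~\eqref{eq:key}, $M(t_i)\ge(1+\lambda)^ne^{2n\eps^2}$. Doob's maximal
inequality over the finitely many positive $t_i$ completes the proof.
\end{proof}

\subsection{Finite-Sample CVaR Bound}\label{sec:main}

For $p\in(0,1/2)$, define
\[
L=L(p)=\ln\frac{1-p}{p},\qquad \kappa(p)=p\sqrt{\frac{2L}{1-2p}} .
\]

\begin{lemma}[Excess over a Quantile]\label{lem:tail}
If $X$ is $\sigma$-sub-Gaussian, $p\in(0,1/2)$ and $b=Q(1-p)$, then
$\E(X-b)_+\le\sigma\kappa(p)$.
\end{lemma}

\begin{proof}
Let $m_0$ and $m_1$ be the averages of $Q$ over $(0,1-p)$ and $(1-p,1)$,
and let $D=m_1-m_0$. Since $Q$ is nondecreasing,
$\E(X-b)_+=p(m_1-b)\le pD$. We may assume $D>0$. Jensen's inequality on
each of the two intervals gives
\[
pe^{\theta(1-p)D}+(1-p)e^{-\theta pD}
\le\E e^{\theta(X-\E X)}\le e^{\theta^2\sigma^2/2}.
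\]
At $\theta=2L/D$ the left side is
$e^{-2pL}(pe^{2L}+1-p)=e^{(1-2p)L}$. Thus $(1-2p)L\le2L^2\sigma^2/D^2$,
which says that $pD\le\sigma\kappa(p)$.
\end{proof}

\begin{theorem}[Corrected Sub-Gaussian CVaR Bound]\label{thm:main}
Under Assumption~\ref{ass}, with $p=1-e^{-2\eps^2}$,
\[
\Prb\Big(\CVaR_\alpha(X)\le B_n+\frac{\sigma\kappa(p)}{\alpha}\Big)
\ge1-\delta .
\]
\end{theorem}

\begin{proof}
Note that $p\le2\eps^2<1/2$ and $(1-p)^n=e^{-2n\eps^2}=\delta/2$. By
Lemma~\ref{lem:band} and a union bound, with probability at least
$1-\delta$,
\[
U_{(n)}\ge1-p\quad\text{and}\quad U_{(i)}\ge i/n-\eps\ \ (i\in[n]).
\]
On this event $Z_n\ge b:=Q(1-p)$, and $F(y)\ge i/n-\eps$ whenever
$y\ge Z_i$.

For any real $z$ we have
\[
Q(u)-z=(Q(u)-z)_+-\int_{-\infty}^z\mathbf 1\{u\le F(y)\}\,dy .
\]
Integrating over $u\in(1-\alpha,1)$ gives
\begin{multline*}
\alpha\big(\CVaR_\alpha(X)-z\big)\\
\le\E(X-z)_+-\int_{-\infty}^z\big(F(y)-(1-\alpha)\big)_+dy .
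\end{multline*}
Evaluate this at $z=Z_n$ on the event above. The first term is at most
$\E(X-b)_+$. The interval $[Z_i,Z_{i+1})$ contributes at least
$(Z_{i+1}-Z_i)(i/n-\eps-(1-\alpha))_+$ to the integral. Therefore
\begin{equation}\label{eq:general}
\Prb\Big(\CVaR_\alpha(X)\le B_n+\frac{\E(X-b)_+}{\alpha}\Big)
\ge1-\delta ,
\end{equation}
and Lemma~\ref{lem:tail} finishes the proof.
\end{proof}

\begin{remark}[Comparison]
The argument in~\cite{Echigo} imports Massart's theorem and a lemma
of~\cite{Thomas}. It also uses an envelope distribution function, the
variational formula for CVaR, the sub-Gaussian tail bound and Mills'
inequality. None of these is an input here. For fixed $\delta$, the term
$\kappa(p)$ has order $\sqrt{\ln n}/n$, whereas $c(\eps)$ has order
$(n\ln n)^{-1/2}$. The statistic $B_n$ is unchanged.
\end{remark}

\subsection{Optimality of the Tail Term}

The next result shows that the correction is forced. It uses the
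Kearns--Saul inequality~\cite{KS,BK}: a Bernoulli variable with mean
$q\in(0,1/2)$ is sub-Gaussian with $\sigma^2=(1-2q)/(2L(q))$.

\begin{theorem}[Optimality at Each $\eps$]\label{thm:sharp}
Fix $\sigma>0$, $\eps\in(0,1/2)$, $p=1-e^{-2\eps^2}$, $\alpha\in[p,1)$
and $k<\kappa(p)$. There is a $\sigma$-sub-Gaussian law such that, for
all large $n$ and $\delta=2e^{-2n\eps^2}$,
\[
\Prb\big(\CVaR_\alpha(X)>B_n+\sigma k/\alpha\big)>\delta .
\]
\end{theorem}

\begin{proof}
By continuity, choose $q\in(0,p)$ with $\kappa(q)>k$. Let
$X=\sigma\kappa(q)/q$ with probability $q$ and $X=0$ otherwise. This law
is $\sigma$-sub-Gaussian by the Kearns--Saul inequality, and
$\CVaR_\alpha(X)=\sigma\kappa(q)/\alpha>\sigma k/\alpha$. All samples
vanish, so that $B_n=0$, with probability $(1-q)^n$. For large $n$ this
exceeds $2(1-p)^n=\delta$.
\end{proof}

\subsection{Recovering the Printed Bound}

Let $R(\eps)=\kappa(1-e^{-2\eps^2})/c(\eps)$. Call~\eqref{eq:printed}
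\emph{valid at $\eps$} if it holds for every law, $\alpha$, $n$ and
$\delta$ satisfying Assumption~\ref{ass} with the given $\sigma$ and
$\eps$. By Theorems~\ref{thm:main} and~\ref{thm:sharp}, this happens if
and only if $\bar\sigma\ge R(\eps)\sigma$. It remains to evaluate $R$.

\begin{corollary}[Range of Validity]\label{cor:range}
\leavevmode
\begin{enumerate}
\item There is $\eps_*\in(0.071,0.072)$ such that~\eqref{eq:printed}
with $\bar\sigma=\sigma$ is valid at $\eps$ exactly when
$\eps\le\eps_*$. In particular, it holds when $n\ge100\ln(2/\delta)$.
\item With $\bar\sigma\ge2.05\,\sigma$, it is valid at every
$\eps\in(0,1/2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $w=2\eps^2$ and $p=1-e^{-w}$.

1) Differentiation gives
\begin{multline*}
\frac{d\ln R}{d\ln\eps}
=\frac{2w}{e^w-1}\Big(1+\frac p{1-2p}-\frac1{2(1-p)L}\Big)\\
-1-\frac1{2\ln(1/\eps)} .
\end{multline*}
For $\eps\le0.2$ we have $p\le w\le0.08$, so this is at least
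$1.92\cdot0.77-1.32>0$. Direct evaluation gives
$R(0.071)^2=0.989\ldots$ and $R(0.072)^2=1.006\ldots$. For
$\eps\in[0.2,0.5)$, use $L=2\operatorname{artanh}(1-2p)\ge2(1-2p)$ and
$p\ge w-w^2/2$ to get $\kappa(p)\ge2p\ge3\eps^2$. Hence
\[
R\ge3\eps\sqrt{2\ln(1/\eps)}\ge0.6\sqrt{2\ln5}>1
\]
on that interval. Finally, $n\ge100\ln(2/\delta)$ gives
$\eps\le200^{-1/2}<0.071$.

2) We have $L\le2\sinh(L/2)=(1-2p)/\sqrt{p(1-p)}$, so
$\kappa(p)^4\le4p^3/(1-p)=4p^3e^w$. Since $\sinh x\le xe^{x^2/6}$ for
$x\ge0$ and $w<1/2$,
\[
p=2e^{-w/2}\sinh(w/2)\le we^{-w/3}.
\]
Thus $\kappa(p)^4\le4w^3$, and
\[
R^4\le128\,\eps^2\ln^2(1/\eps)\le128/e^2<2.05^4 .\qedhere
\]
\end{proof}

In the control application, the increment is a Lipschitz function of a
Gaussian vector. For such variables no correction is needed. Let $\Phi$
be the standard normal distribution function and $\bar\Phi=1-\Phi$. The
next corollary, and no other result here, uses Gaussian
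isoperimetry~\cite{Borell}: if $G$ is a standard Gaussian vector and $A$
is a closed set with $\Prb(G\in A)\ge\Phi(z)$, then
$\Prb(\operatorname{dist}(G,A)\le s)\ge\Phi(z+s)$ for all $s\ge0$.

\begin{corollary}[Gaussian Uncertainty]\label{cor:gauss}
Under Assumption~\ref{ass}, suppose that $X=\phi(G)$, where $G$ is a
standard Gaussian vector and $\phi$ is $\sigma$-Lipschitz.
Then~\eqref{eq:printed} holds with $\bar\sigma=\sigma$.
\end{corollary}

\begin{proof}
Take $p$ and $b$ as in the proof of Theorem~\ref{thm:main}, and $z>0$
with $\bar\Phi(z)=p$. Isoperimetry for $A=\{\phi\le b\}$ and
log-concavity of $\bar\Phi$ give, for $s\ge0$,
\[
\Prb(X>b+\sigma s)\le\bar\Phi(z+s)
\le\frac{\bar\Phi(z)\bar\Phi(s)}{\bar\Phi(0)}=2p\,\bar\Phi(s).
\]
Integrating yields
$\E(X-b)_+\le\sigma p\sqrt{2/\pi}\le2\sigma\eps^2\sqrt{2/\pi}$. This is
at most $\sigma c(\eps)$, because $\eps^2\ln(1/\eps)\le1/(2e)<\pi/16$.
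Now apply~\eqref{eq:general}.
\end{proof}

\begin{remark}[Barrier Increments]
In~\cite{Echigo}, $X=h(f(x)+g(x)u+d)-\gamma h(x)$ with $\gamma\in[0,1]$.
The vectors $x,d$ are independent Gaussians with covariances
$\Sigma_x,\Sigma_d$, and $f,g,h$ have Lipschitz constants $L_f,L_g,L_h$.
Fix $u$ independently of the particles. Writing $x$ and $d$ as affine
images of standard Gaussians and applying Cauchy--Schwarz shows that
Corollary~\ref{cor:gauss} applies with
\[
\sigma^2=L_h^2\big[(L_f+L_g\|u\|+\gamma)^2\lambda_{\max}(\Sigma_x)
+\lambda_{\max}(\Sigma_d)\big].
\]
The printed certificate for such an input is therefore valid with this
parameter or any larger one.
\end{remark}

\section{Numerical Examples}\label{sec:numerical}

Table~\ref{tab} evaluates both tail terms from their formulas. The first
row is Example~\ref{ex}. The second uses the sample size and confidence
of the experiments in~\cite{Echigo}. There the printed term is valid for
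all sub-Gaussian laws, and the corrected term is about $15\%$ smaller.

\begin{table}[h]
\centering
\caption{Tail terms in units of $\sigma/\alpha$}\label{tab}
\begin{tabular}{rcccc}
\hline
$n$ & $\delta$ & $\eps$ & Printed $c(\eps)$ & Corrected $\kappa(p)$\\
\hline
10   & 0.05 & 0.429  & 0.330 (invalid) & 0.633\\
500  & 0.1  & 0.0547 & 0.0227          & 0.0192\\
5000 & 0.1  & 0.0173 & 0.00608         & 0.00231\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Comparing the sample maximum with a fixed quantile gives a short proof
of a corrected form of the CVaR bound in~\cite{Echigo}. The result is at
least as strong as the printed theorem at every $\eps$ where that
theorem is valid. Only a deterministic constant changes, so the
optimization problem in~\cite{Echigo} keeps its form. Our optimality
statement concerns dependence on $\eps$ alone. For an individual pair
$(n,\delta)$ the union bound may lose something, and we have not
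determined the best constant for each such pair.

\begin{thebibliography}{99}
\bibitem{Echigo} K.~Echigo, D.~E.~J. van Wijk, P.~Mestres, E.~Da\c{s},
J.~W. Burdick, and A.~D. Ames, ``Probabilistic control barrier functions
for systems with state estimation uncertainty using sub-Gaussian
concentration,'' arXiv:2604.08831, 2026.
\bibitem{Anderson} T.~W. Anderson, ``Confidence limits for the expected
value of an arbitrary bounded random variable with a continuous
distribution function,'' \emph{Bull. Int. Statist. Inst.}, vol.~43,
pp.~249--251, 1969.
\bibitem{Thomas} P.~S. Thomas and E.~Learned-Miller, ``Concentration
inequalities for conditional value at risk,'' in \emph{Proc. ICML},
2019, pp.~6225--6233.
\bibitem{Kolla} R.~K. Kolla, Prashanth L.~A., S.~P. Bhat, and
K.~Jagannathan, ``Concentration bounds for empirical conditional
value-at-risk: The unbounded case,'' arXiv:1808.01739, 2018.
\bibitem{Prashanth} Prashanth L.~A. and S.~P. Bhat, ``A Wasserstein
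distance approach for concentration of empirical risk estimates,''
arXiv:1902.10709, 2019.
\bibitem{Wilks} S.~S. Wilks, ``Determination of sample sizes for setting
tolerance limits,'' \emph{Ann. Math. Statist.}, vol.~12, pp.~91--96,
1941.
\bibitem{Massart} P.~Massart, ``The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol.~18,
pp.~1269--1283, 1990.
\bibitem{Reeve} H.~W.~J. Reeve, ``A short proof of the
Dvoretzky--Kiefer--Wolfowitz--Massart inequality,'' arXiv:2403.16651,
2024.
\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of
bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58,
pp.~13--30, 1963.
\bibitem{LeBoudec} J.-Y. Le Boudec, ``An elementary proof of the
Dvoretzky--Kiefer--Wolfowitz--Massart inequality,'' arXiv:2607.04387,
2026.
\bibitem{Zhang} Y.~Zhang, ``Sharp one-dimensional sub-Gaussian
comparison in convex order,'' arXiv:2604.26819, 2026.
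\bibitem{KS} M.~Kearns and L.~Saul, ``Large deviation methods for
approximate probabilistic inference,'' in \emph{Proc. UAI}, 1998,
pp.~311--319.
\bibitem{BK} D.~Berend and A.~Kontorovich, ``On the concentration of the
missing mass,'' \emph{Electron. Commun. Probab.}, vol.~18, pp.~1--7,
2013.
\bibitem{Borell} C.~Borell, ``The Brunn--Minkowski inequality in Gauss
space,'' \emph{Invent. Math.}, vol.~30, pp.~207--216, 1975.
\end{thebibliography}

\end{document}
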